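# The Breakdown Point of Adaptive Sampling in Bandit Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling lets bandit multiple testing find $k$ positive arms among $K$ with $O(K)$ samples, where uniform sampling needs order $K\log(K/k)$. Existing robustness guarantees for this problem assume that a coin decides which observations are corrupted. We let the adversary choose an $\varepsilon$ fraction of the rounds. Adaptivity then has a breakdown point of its own, $\varepsilon^*$, strictly below the level $\theta$ at which testing becomes impossible. For i.i.d. rewards in $[0,1]$ and a baseline of at least $1/2$, we find $\varepsilon^*$ exactly and prove that the minimax sample complexity has order

$$K\min\left\{\frac{1}{(\varepsilon^*-\varepsilon)_+^2},\ \frac{\log(K/k)}{(\theta-\varepsilon)^2}\right\},$$

uniformly over $\varepsilon<\theta$. Below $\varepsilon^*$ the logarithmic saving survives. Above it, no procedure that controls the false discovery rate improves on the order of uniform sampling. One algorithm attains the whole curve without knowing the horizon, the effect size or $k$. In the model where rewards satisfy their hypotheses conditionally on the past, we also determine $\varepsilon^*$ for any two disjoint convex, weakly compact classes, including Gaussian, sub-Gaussian and infinite-variance examples.

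## 1 Introduction

Suppose that a laboratory screens $K$ compounds, a few of which beat a known baseline. It wants to report most of the effective ones while controlling the false discovery rate (FDR). If measurements are spread evenly, every compound must be measured often enough to survive a multiplicity correction. Bandit multiple testing avoids this cost by moving measurements toward promising compounds (Jamieson and Jain 2018; Xu, Wang, and Ramdas 2021).

Zhou and Liu (2026) ask whether these methods can tolerate an $\varepsilon$ fraction of corrupted measurements. They give adaptive procedures for Huber's model, in which each round is corrupted independently with probability $\varepsilon$. This assumption spreads corruption evenly over time. Faulty batches and deliberate interference need not behave that way. The difference matters for an adaptive experiment, because the evidence for a discovery may come from a small part of its duration.

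We study what happens when only the total fraction of corrupted rounds is bounded. Uniform random sampling is insensitive to the timing of those rounds. We show that efficient adaptive sampling is necessarily sensitive to it, and we locate the exact corruption level at which its advantage ends.

### 1.1 Problem Statement

Arm $i\in[K]$ has a clean law $P_i$ with mean $\mu_i$. Until Section 4, all rewards lie in $[0,1]$. For a known baseline $\mu_0$, let
$$\mathcal H_0=\{i:\mu_i\le\mu_0\},\qquad \mathcal H_1=\{i:\mu_i>\mu_0\}.$$

The adversary knows the instance, the algorithm and the past, and may randomize. In round $t$ it chooses $D_t\in\{0,1\}$ and laws $Q_{1,t},\dots,Q_{K,t}$. Without seeing these choices, the player draws an arm $A_t$ using fresh randomness and observes
$$R_t\sim(1-D_t)P_{A_t}+D_tQ_{A_t,t}.\tag{1}$$
The player then reports a set $\mathcal S_t\subseteq[K]$.

An adversary is *$\varepsilon$-bounded at $T$* if $\sum_{t\le T}D_t\le\varepsilon T$ almost surely. The player knows $\varepsilon$. Independent $D_t\sim\mathrm{Bern}(\varepsilon)$ give Huber's model, which meets this budget up to fluctuations of order $\sqrt T$. We adapt the criteria of Jamieson and Jain (2018) and Zhou and Liu (2026), with $0<\delta\le1/4$ throughout.

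**Definition 1 (False Discovery Rate).** An algorithm is FDR-$\delta$ if
$$\mathbb E\frac{|\mathcal S_T\cap\mathcal H_0|}{|\mathcal S_T|\vee1}\le\delta$$
for every instance, every $T$ and every adversary that is $\varepsilon$-bounded at $T$.

**Definition 2 (True Positive Rate).** An algorithm is TPR-$\delta,\tau$ on an instance if
$$\mathbb E\frac{|\mathcal S_T\cap\mathcal H_1|}{|\mathcal H_1|}\ge1-\delta$$
for every $T\ge\tau$ and every adversary that is $\varepsilon$-bounded at $T$.

Fix $0<a\le\mu_0<b<1$. Let $\mathcal I_k$ consist of the instances with at least $k$ non-null arms, all non-null means at least $b$, and all null means at most $a$.

**Definition 3 (Sample Complexity).** $T^*=T^*(K,k,\varepsilon)$ is the least $\tau$ for which some FDR-$\delta$ algorithm is TPR-$\delta,\tau$ on all of $\mathcal I_k$.

Put $\Delta=b-\mu_0$ and $\gamma=b-a$, and define
$$\theta=\frac{\Delta}{1+\Delta},\qquad J=\frac{\gamma}{1+\gamma},\qquad F=\frac{\Delta}{1-\mu_0},\qquad \varepsilon^*=\Big(\frac1J+\frac1F\Big)^{-1}.\tag{2}$$
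We assume $\mu_0\gamma<\Delta$, which is equivalent to $\varepsilon^*<\theta$. Remark 10 treats the other case. The assumption always holds in the standard case $a=\mu_0$, where
$$\varepsilon^*=\frac{\Delta}{2+\Delta-\mu_0}.$$

Our contributions are as follows.

- We give a randomized algorithm that controls the FDR and needs $O(K)$ samples for every fixed $\varepsilon<\varepsilon^*$ (Theorem 7).
- We prove a matching lower bound for all algorithms when $\mu_0\ge1/2$. It determines $T^*$ up to constants for every $\varepsilon$, including the window around $\varepsilon^*$ (Theorem 8). On sparse instances, letting the adversary choose the rounds can multiply the sample complexity by order $K$.
- For general reward classes in the conditional model, we show that the two breakdown points always differ, and express both through the ROC curve of a single observation (Theorem 12).

### 1.2 Related Work

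**Bandit Multiple Testing.** The logarithmic saving from adaptive sampling appears in sparse recovery (Haupt, Castro, and Nowak 2011; Malloy and Nowak 2014). Jamieson and Jain (2018) obtain it with FDR control, and Xu, Wang, and Ramdas (2021) build a general framework on e-values. Lin et al. (2026) give a randomized sampling rule, with upper and lower bounds for full discovery. The closest work is Zhou and Liu (2026). For $\sigma$-sub-Gaussian rewards under Huber contamination, their e-process rule has a bound of $O(K\varepsilon^{-1}\log(K/\delta))$ samples when effects exceed $14\sigma\sqrt\varepsilon$. These papers do not let the adversary choose the corrupted rounds.

**Corrupted Bandits.** Lykouris, Mirrokni, and Paes Leme (2018) introduce a budgeted adversary who acts before the arm is drawn. Unlike ours, it also sees the current clean rewards and pays by the size of its changes. We use their observation that a randomly subsampled learner receives only its proportional share of corruption. Altschuler, Brunel, and Malek (2019) study best-arm identification under Huber-type contamination. Abbasi-Yadkori et al. (2018) show that protection against fully adversarial rewards has a price on stochastic instances.

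Zhong, Cheung, and Tan (2021) study best-arm identification with a corruption budget. The corruption their algorithm tolerates is inversely proportional to its number of elimination phases. This suggests a conflict between adaptivity and robustness, but their general lower bounds concern only when identification is possible. We prove such a conflict for multiple testing and find its exact threshold.

**Robust Statistics.** Sequential inference for one hypothesis under contamination (Huber 1964) is developed by Wang and Ramdas (2023) and Saha and Ramdas (2026). For a fixed i.i.d. sample, Blanc and Valiant (2024) show that adaptive and oblivious adversaries are equivalent up to a polynomial change in sample size. Our two-phase attack is related in spirit to arguments for feedback coding and liar games (Berlekamp 1964; Spencer and Winkler 1992), and to the babble-and-push attack of Dey et al. (2013).

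## 2 Algorithm

Write $Pf=\int f\,dP$, and let $[x]_0^1$ be the projection of $x$ onto $[0,1]$. The algorithm uses two score functions $u,v$ with values in $[0,1]$. The score $u$ guides sampling. The score $v$ supplies evidence, and satisfies $P_iv\le\alpha$ on null arms for a known $\alpha\in[0,1)$. For bounded rewards, take $u(x)=v(x)=x$ and $\alpha=\mu_0$.

### 2.1 False Discovery Rate Control

**The e-BH procedure.** Given nonnegative $E_1,\dots,E_K$, let $\ell$ be the largest integer such that at least $\ell$ of them are at least $K/(\ell\delta)$. The e-BH procedure rejects the hypotheses that meet this threshold. It rejects none if there is no such $\ell\ge1$.

**Proposition 4 (Wang and Ramdas 2022).** *If $\mathbb EE_i\le1$ for every null $i$, then e-BH has FDR at most $\delta$, under any dependence.*

**Evidence at several sampling rates.** Let $H=\lceil\log_2K\rceil$ and $K'=2^H$. Add $K'-K$ dummy arms whose scores are always zero. A request for a dummy is carried out by pulling any real arm and ignoring the result. Place the $K'$ arms on the leaves of a complete binary tree in uniformly random order. Write $i_h$ for the ancestor of arm $i$ at height $h$, so that $i_0=i$.

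In each round the player independently draws a node $V_t$, and then pulls an arm below it. Each node of height $h$ has probability
$$\pi_h=\frac{2^{h/2}}{K'\sum_{j=0}^H2^{-j/2}}\ \ge\ \frac{2^{h/2}}{8K}.\tag{3}$$
For each real arm, define
$$G_{i,h}(T)=\frac1{\pi_hT}\sum_{t\le T}\mathbf 1\{V_t=i_h,\ A_t=i\}\big(v(R_t)-\alpha\big)-(1-\alpha)\varepsilon,\tag{4}$$
$$E_i(T)=\sum_{h=0}^H2^{-h-2}\exp\Big(\frac{\pi_hT}{8}\big([G_{i,h}(T)]_0^1\big)^2\Big).\tag{5}$$
The last term of (4) charges arm $i$ for all the corruption that node $i_h$ can expect to receive.

**Proposition 5.** *For any rule that selects $A_t$ below $V_t$ using the past and fresh randomness, e-BH applied to (5) is FDR-$\delta$.*

The proof is in Appendix A.

### 2.2 Sampling Strategy

A high node is drawn often, so it can supply strong evidence if it directs its pulls to a non-null arm. Each internal node learns which child to follow by projected online gradient ascent (Zinkevich 2003). Giving more samples to higher nodes follows the noisy tournaments of Feige et al. (1994). Here all levels run at once and no arm is eliminated, so a burst of corruption cannot settle a match permanently.

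**Algorithm 1: Continuous tournament**

**Input:** $u,v,\alpha,\varepsilon,\delta$.

**Initialize:** Build the random tree. At each internal node $z$, set $w_z=1/2$ and $n_z=0$.

**For** $t=1,2,\dots$:

1. Draw $V_t$ according to (3).
2. Walk from $V_t$ to a leaf $A_t$, going left at each node $z$ with probability $w_z$. Observe $R_t$.
3. If $V_t$ has a parent $z$, increase $n_z$ by one and set $w_z\leftarrow[w_z\pm u(R_t)/\sqrt{n_z}]_0^1$. Use the plus sign when $V_t$ is the left child.
4. Report the e-BH rejection set for $E_1(t),\dots,E_K(t)$.

Steps 1–3 take $O(\log K)$ operations. A rejection set takes $O(K\log K)$ operations and need only be computed when requested.

## 3 Theoretical Guarantees

We state the upper bound for general scores so that it also applies in Section 4.

**Assumption 6.** There are $a\ge0$ and $\gamma,\Delta>0$ with $\alpha\gamma\le\Delta\le\gamma$ such that
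$$P_iu\le a,\quad P_iv\le\alpha\quad(i\in\mathcal H_0),\qquad P_iu\ge a+\gamma,\quad P_iv\ge\alpha+\Delta\quad(i\in\mathcal H_1).$$

Under this assumption, define $\theta,J,F,\varepsilon^*$ by (2), with $\alpha$ in place of $\mu_0$. The identity scores satisfy it on $\mathcal I_k$. We use the convention $1/0=\infty$.

**Theorem 7 (Sample Complexity of the Continuous Tournament).** *Algorithm 1 is FDR-$\delta$. Under Assumption 6, with $k=|\mathcal H_1|\ge1$, it is TPR-$\delta,\tau$ for*
$$\tau=\frac{CK}{\Delta^2}\min\left\{\frac{\log(1/\delta)}{(1-\varepsilon/\varepsilon^*)_+^2},\ \frac{\log(K/(k\delta))}{(1-\varepsilon/\theta)_+^2}\right\},$$
*where $C$ is an absolute constant. Uniform random sampling also attains the second bound.*

Our main result shows that neither threshold can be improved.

**Theorem 8 (Minimax Sample Complexity).** *Let $\mu_0\ge1/2$. There is $c_0>0$ such that, for all $1\le k\le c_0K$ and $0\le\varepsilon<\theta$,*
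$$T^*(K,k,\varepsilon)\asymp K\min\left\{\frac1{(\varepsilon^*-\varepsilon)_+^2},\ \frac{\log(K/k)}{(\theta-\varepsilon)^2}\right\}.\tag{6}$$
*For $\varepsilon\ge\theta$, $T^*=\infty$. The constant $c_0$ and the implied constants depend only on $a,\mu_0,b,\delta$.*

The proofs are in Appendices B and C. The lower bound uses i.i.d. Bernoulli clean rewards and a single horizon, which the player may know. It requires power only on instances with at most $200k$ non-nulls.

**Remark 9 (Origin of the threshold).** At corruption rate $J$, the adversary can *jam* the search by making a non-null arm and many nulls look identical. Its budget lasts for a fraction $\varepsilon/J$ of the experiment. The non-null arm therefore stands out only during the final fraction $1-\varepsilon/J$.

The same data have a second explanation. The arms that looked alike were weak non-nulls. The adversary waited, selected a null that resembled them by chance, and *forged* a strong effect for it at rate $F$. This explanation is affordable when $F(1-\varepsilon/J)\le\varepsilon$, that is, when $\varepsilon\ge\varepsilon^*$. To exclude it, the player needs order $\log(K/k)$ samples of the arm from the period in which it could not be singled out. The argument uses both the adversary's access to past data and the requirement of FDR control on all instances.

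**Remark 10 (Comparison with Huber's model).** Under coin-flip contamination there is no intermediate phase. Apply Theorem 7 to the contaminated laws, with zero corruption budget, $a=\alpha=\mu_0+\varepsilon(1-\mu_0)$, and both gaps equal to $(1-\varepsilon)b-\alpha$. This gives $O(K(\theta-\varepsilon)^{-2}\log(1/\delta))$ samples for all $\varepsilon<\theta$.

The difference can be polynomial. Take $a<\mu_0$, $\varepsilon=\theta-K^{-1/2}$, and between 1 and 200 non-nulls. Since $\theta<J$, the Huber-contaminated null and non-null means differ by a constant, and $O(\log K)$ pulls per arm separate them. If at most 200 arms survive this screen, test each at level $\delta/200$ with $O(K)$ fresh pulls; otherwise reject nothing. This costs $O(K\log K)$ samples. When the adversary chooses the rounds, the same instances need order $K^2\log K$.

Finally, if $\mu_0\gamma\ge\Delta$, raise $a$ to $b-\Delta/\mu_0$. Then Theorem 7 applies with $\varepsilon^*=\theta$. Nulls that lie this far below the baseline do not produce an intermediate phase.

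**Remark 11 (Randomization is necessary).** Suppose that an FDR-$\delta$ algorithm chooses each pull deterministically from the past, as the sampling rules of Zhou and Liu (2026) do. Run it for $T$ rounds with all means equal to $a$. It rejects something with probability at most $\delta$. The $k$ arms with the smallest expected pull counts receive more than $\varepsilon T$ pulls in total with probability at most $k/(\varepsilon K)$.

Now make these arms non-null, and let the adversary restore their null laws whenever they are about to be pulled, while its budget lasts. The TPR is at most $\delta+k/(\varepsilon K)$, however large $T$ is.

## 4 Extensions: General Rewards and Infinite Variance

Let $\mathcal P_0$ and $\mathcal P_1$ be disjoint, nonempty, convex and weakly compact sets of laws on $\mathbb R$. Each may be a single law, the $\sigma$-sub-Gaussian laws with a given mean, or the laws with a given mean and a given bound on the $p$-th absolute central moment, $p>1$. The last example allows infinite variance.

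We use the conditional formulation that is customary for e-processes. The set $\mathcal H_0$ is fixed, but the adversary may choose the clean laws $P_{i,t}$ at the start of each round, at no cost. Null arms must satisfy $P_{i,t}\in\mathcal P_0$. FDR control is required with no assumption on the other arms. The class $\mathcal I_k$ now requires at least $k$ non-null arms, with $P_{i,t}\in\mathcal P_1$ for every non-null arm and every round.

Call $(\alpha,\beta)$ *attainable* if some measurable $\varphi:\mathbb R\to[0,1]$ has $P\varphi\le\alpha$ on $\mathcal P_0$ and $P\varphi\ge\beta$ on $\mathcal P_1$. Define
$$\gamma=\sup\{\beta-\alpha:(\alpha,\beta)\text{ attainable}\},\qquad \alpha^*=\sup\{\alpha:(\alpha,(1+\gamma)\alpha)\text{ attainable}\}.$$
Thus $\alpha^*$ is the level at which the ROC curve meets the ray of slope $1+\gamma$.

**Theorem 12 (The Two Breakdown Points).** *We have $\gamma>0$ and $1/2\le\alpha^*\le1/(1+\gamma)$. Put*
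$$\varepsilon^*=\frac{\gamma\alpha^*}{1+\gamma\alpha^*}\ <\ \theta=\frac{\gamma}{1+\gamma}.$$
*For fixed $\varepsilon$ and $\delta$, and all sufficiently large $K/k$,*
$$T^*\asymp K\ \ \text{if }\varepsilon<\varepsilon^*,\qquad T^*\asymp K\log(K/k)\ \ \text{if }\varepsilon^*<\varepsilon<\theta,\qquad T^*=\infty\ \ \text{if }\varepsilon>\theta.$$
*The constants depend only on $\mathcal P_0,\mathcal P_1,\varepsilon,\delta$. Algorithm 1, with suitable scores, attains both finite rates.*

The proof is in Appendix D.

**Example.** For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ with $\mu>0$, we have $\gamma=2\Phi(\mu/2)-1$. By the Neyman–Pearson lemma, $\alpha^*$ is the positive solution of
$$\Phi\big(\Phi^{-1}(\alpha)+\mu\big)=(1+\gamma)\alpha.$$
The scores can be taken to be indicators of half-lines, so the upper bounds also cover one-sided Gaussian hypotheses. For $\mu=1$, the effect size simulated by Zhou and Liu (2026), we get $\varepsilon^*\approx0.204$ and $\theta\approx0.277$. As $\mu\to\infty$, the thresholds tend to $1/3$ and $1/2$. The intermediate phase thus persists for arbitrarily strong effects.

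## 5 Conclusion

When the adversary chooses the corrupted rounds, adaptive sampling loses its advantage before multiple testing becomes impossible. We have determined this breakdown point and given an algorithm of optimal order on both sides of it.

The lower bound with fixed clean laws covers bounded rewards with $\mu_0\ge1/2$. For other models, our lower bound uses the conditional formulation, and assuming fixed laws could raise the threshold there. Our guarantees hold at each deterministic horizon; we have not treated data-dependent stopping.

## Appendix A: Proof of Proposition 5

Let $\mathcal G_t$ contain the tree, everything before round $t$, and the adversary's choices for round $t$. The draw of $V_t$ is independent of $\mathcal G_t$.

**Lemma 13.** *Suppose that $\xi_t$ is $\mathcal G_{t+1}$-measurable, $|\xi_t|\le1$, and $\mathbb P(\xi_t\ne0\mid\mathcal G_t)\le p$. For $0\le x\le1$,*
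$$\mathbb P\Big(\sum_{t\le T}\big(\xi_t-\mathbb E[\xi_t\mid\mathcal G_t]\big)\ge xpT\Big)\le e^{-x^2pT/4}.$$
*The same bound holds for the lower tail.*

*Proof.* For $|\lambda|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal G_t]\le\exp\big(\lambda\mathbb E[\xi_t\mid\mathcal G_t]+\lambda^2p\big).$$
Iterate, and apply Markov's inequality with $\lambda=\pm x/2$. ∎

For a null arm, the summand in (4) has conditional mean at most $\pi_h(1-\alpha)D_t$. It is nonzero with conditional probability at most $\pi_h$. The budget and Lemma 13 give
$$\mathbb P(G_{i,h}(T)\ge x)\le e^{-x^2\pi_hT/4},\qquad 0<x\le1.$$
Hence each exponential in (5) exceeds $y>1$ with probability at most $y^{-2}$, and has expectation at most 2. It follows that $\mathbb EE_i(T)\le\sum_h2^{-h-1}\le1$. Proposition 4 completes the proof. ∎

## Appendix B: Proof of Theorem 7

FDR control is Proposition 5. For power, it suffices to prove that each non-null arm satisfies
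$$\mathbb P\Big(E_i(T)<\frac{2K}{k\delta}\Big)\le\frac\delta2.\tag{7}$$
Indeed, let $\omega$ be the fraction of non-nulls below this threshold. If $\omega\le1/2$, e-BH rejects all the other non-nulls. The missed fraction is therefore always at most $2\omega$, whose expectation is at most $\delta$.

Fix a non-null arm $i$.

**The second bound.** Let $\eta'=\Delta(1-\varepsilon/\theta)>0$. At height zero, replace the summands of (4) by their conditional means. The result is at least
$$(1-\varepsilon)(\alpha+\Delta)-\alpha-(1-\alpha)\varepsilon=\eta'.$$
By Lemma 13, $G_{i,0}(T)\ge\eta'/2$ except with probability $\exp(-\eta'^2\pi_0T/16)$. In that case $E_i(T)\ge\frac14\exp(\eta'^2\pi_0T/32)$. This proves (7) when $T\ge CK\eta'^{-2}\log(K/(k\delta))$. For uniform sampling, use the same argument with $\pi_0=1/K$ and only the height-zero term of (5).

**The first bound.** Let $\eta=\Delta(1-\varepsilon/\varepsilon^*)>0$ and $T\ge CK\eta^{-2}\log(1/\delta)$.

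*Step 1: Isolate the arm.* Let $h$ be the largest height with $2^h\le\delta K/(4k)$, or zero if none exists. In both cases,
$$\frac{2K}{k\delta}\le\frac{2^{h+4}}{\delta^2}.\tag{8}$$
If $h=0$, no other arm lies below $i_h$. Otherwise, another non-null lies there with probability at most
$$\frac{(k-1)(2^h-1)}{K'-1}\le\frac{k2^h}{K'}\le\frac\delta4.$$
Condition on a placement in which $i$ is the only non-null below $i_h$.

*Step 2: Bound the regret along its path.* Let $r_{j,t}$ be the conditional mean of the score $u$ in round $t$, given $\mathcal G_t$ and $V_t=i_j$. Fix $j<h$. Let $i'_j$ be the sibling of $i_j$, and define $r'_{j,t}$ in the same way for $i'_j$. Let $w_t$ be the probability of stepping from $i_{j+1}$ to $i_j$. The law of a reward depends on $V_t$ only through $A_t$, so
$$r_{j,t}-r_{j+1,t}=(1-w_t)(r_{j,t}-r'_{j,t}).$$
Put $g_t=u(R_t)(\mathbf 1\{V_t=i_j\}-\mathbf 1\{V_t=i'_j\})$. Then
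$$\mathbb E[(1-w_t)g_t\mid\mathcal G_t]=\pi_j(r_{j,t}-r_{j+1,t}).\tag{9}$$

At the $n$-th update of node $i_{j+1}$ we have $w_{t+1}=[w_t+g_t/\sqrt n]_0^1$. Projection does not increase the distance to 1, so
$$(1-w_t)g_t\le\frac{\sqrt n}2\big((1-w_t)^2-(1-w_{t+1})^2\big)+\frac1{2\sqrt n}.$$
If there are $n_T$ updates by time $T$, summation by parts gives $\sum_{t\le T}(1-w_t)g_t\le\frac32\sqrt{n_T}$.

Set $x_j=\eta2^{-j/8}/150$. Apply Lemma 13 with $p=2\pi_j$, both to the update indicators and to $-(1-w_t)g_t$. Except with probability $2\exp(-x_j^2\pi_jT/2)$, we obtain $n_T\le4\pi_jT$ and, by (9),
$$\frac1T\sum_{t\le T}(r_{j,t}-r_{j+1,t})\le\frac3{\sqrt{\pi_jT}}+2x_j.$$
By (3),
$$x_j^2\pi_jT\ge\frac{C}{180000}\,2^{j/4}\log(1/\delta).$$
For a large absolute $C$, the average regret above is at most $3x_j$, and the failure probabilities sum over $j$ to at most $\delta/8$. Since $3\sum_{j\ge0}x_j\le\eta/4$, telescoping yields
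$$\sum_{t\le T}(r_{0,t}-r_{h,t})\le\eta T/4.\tag{10}$$

*Step 3: Convert regret into evidence.* Let $q_t$ be the probability that the walk from $i_h$ ends at $i$. In a clean round, the mean $u$-score of $i$ exceeds that of every other arm below $i_h$ by at least $\gamma$. In a corrupted round the difference is at least $-1$. Because $\gamma(1-1/J)=-1$,
$$r_{0,t}-r_{h,t}\ge\gamma(1-q_t)(1-D_t/J).$$
Together with (10) and the budget, this gives
$$\sum_{t\le T}q_t(1-D_t/J)\ge T(1-\varepsilon/J)-\frac{\eta T}{4\gamma}.\tag{11}$$

The summand in (4) has conditional mean at least $\pi_hq_t\Delta$ in a clean round. In a corrupted round it has conditional mean at least $-\pi_hq_t\alpha\ge-\pi_hq_t\Delta/\gamma$. In both cases the mean is at least $\pi_h\Delta q_t(1-D_t/J)$.

Now use (11), $\Delta\le\gamma$ and $(1-\alpha)\varepsilon=\Delta\varepsilon/F$. Replacing the summands of (4) by their conditional means gives at least
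$$\Delta(1-\varepsilon/J-\varepsilon/F)-\eta/4=3\eta/4.$$
By Lemma 13, $G_{i,h}(T)\ge\eta/2$ outside a further event of probability at most $\exp(-\eta^2\pi_hT/64)\le\delta/8$. Then
$$\log E_i(T)\ge\frac C{256}2^{h/2}\log(1/\delta)-(h+2)\log2\ \ge\ \log\frac{2^{h+4}}{\delta^2}$$
for a large absolute $C$. The total failure probability is at most $\delta/4+\delta/8+\delta/8$. With (8), this proves (7). ∎

## Appendix C: Proof of Theorem 8

### C.1 Two explanations of one experiment

Write $P\to_cM$ if $M\ge(1-c)P$ as measures. Suppose that a round is corrupted independently with probability $c$, which we call its *rate*. The adversary can then make arm $i$ *display* any law $M_i$ with $P_i\to_cM_i$, simultaneously for all arms. For $c>0$ it takes $Q_{i,t}=(M_i-(1-c)P_i)/c$.

Fix $T_1\le T$ and laws $M_+,M_-,M_0,B_1,B_0$. Put $\rho=100k/K$. In the *reference experiment*, the arms receive independent types $+,-,0$ with probabilities $\rho,\ 1/2-\rho,\ 1/2$. Let $Y$ be the set of arms of type $+$. During the first $T_1$ rounds, an arm of type $\sigma$ displays $M_\sigma$. Afterwards, arms in $Y$ display $B_1$ and all others display $B_0$.

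An *explanation* assigns clean laws to the types and a deterministic rate to each of the two phases. We need two explanations.

- **(A)** Exactly the arms in $Y$ are non-null. The instance lies in $\mathcal I_k$ when $|Y|\ge k$. The rates suffice to display the reference experiment.
- **(B)** Arms of type $0$ are null. The first rate suffices to display $M_\sigma$ on each type $\sigma$. The second suffices to display either $B_0$ or $B_1$ on any arm.

An explanation is *affordable* if the sum of its rates over all rounds is zero or is at most $\varepsilon T-5\sqrt T$. By Chebyshev's inequality, its adversary exceeds the budget with probability at most $0.01$. We stop corrupting just before the budget would be exceeded. This makes the adversary $\varepsilon$-bounded at $T$, and changes the expectation of any $[0,1]$-valued statistic by at most $0.01$.

**Lemma 14.** *Let $n=\lfloor400T/K\rfloor$. Suppose that both explanations are affordable and*
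$$n\,\mathrm{KL}(M_+\|M_-)\le2\cdot10^{-4},\qquad 200\rho\,\big(1+\chi^2(M_+\|M_0)\big)^n\le1.\tag{12}$$
*For $n=0$, require only $200\rho\le1$. Then $T^*>T$.*

*Proof.* Suppose that an FDR-$\delta$ algorithm has TPR at least $1-\delta$ on $\mathcal I_k$ at time $T$. Write $\mathcal S=\mathcal S_T$. Expectations below refer to the reference experiment.

Let $\mathcal T$ consist of the player's random seed and the first-phase observations. The likelihood of these observations factors over arms, so the types are independent given $\mathcal T$. Their posterior probabilities $p_i^+,p_i^-,p_i^0$ depend only on the observations of arm $i$. Put
$$U=\{i:p_i^+>p_i^0\}.$$

*Step 1: Few arms of $Y$ belong to $U$.* Let $\sigma_i$ be the type of arm $i$, and let $N_i$ be its number of first-phase pulls. Type $-$ has probability at least $1/4$, so $\sum_i\mathbb E[N_i\mid\sigma_i=-]\le4T$. Hence
$$\frac1K\sum_i\mathbb P(N_i>n\mid\sigma_i=-)\le\frac{4T}{K(n+1)}\le0.01.$$

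Represent each arm's first-phase rewards by an i.i.d. stream. The event $\{N_i>n\}$ depends on stream $i$ only through its first $n$ entries. By Pinsker's inequality and (12), changing $\sigma_i$ from $-$ to $+$ changes its probability by at most $0.01$.

If $i\in U$ and $N_i\le n$, then the likelihood ratio of $M_+$ to $M_0$ exceeds $1/(2\rho)$ at some sample size at most $n$. Under $M_+$ this ratio is a nonnegative submartingale, with mean $(1+\chi^2(M_+\|M_0))^n$ at size $n$. By Doob's inequality and (12), the crossing has probability at most $0.01$. Therefore
$$\mathbb E|Y\cap U|\le0.03\rho K=3k.\tag{13}$$

*Step 2: Explanation (A) forces discoveries in $Y\setminus U$.* Define
$$f=\frac{|(\mathcal S\cap Y)\setminus U|}{|\mathcal S|\vee1}.$$
The event $\Omega=\{50k\le|Y|\le200k\}$ has probability at least $0.99$, by Chernoff's bounds. On $\Omega$, put
$$x=\frac{|Y\setminus\mathcal S|}{|Y|},\qquad y=\frac{|\mathcal S\setminus Y|}{|\mathcal S|\vee1},\qquad z=\frac{|Y\cap U|}{|Y|}.$$
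Then $f\ge1-x-y-z$. This is trivial if $x+z\ge1$. Otherwise $\mathcal S\cap Y$ is nonempty, and
$$f=(1-y)\frac{|(\mathcal S\cap Y)\setminus U|}{|\mathcal S\cap Y|}\ge(1-y)(1-x-z).$$

Apply the algorithm's guarantees to explanation (A) for each fixed type vector, and average. Both $\mathbb E[x\mathbf 1_\Omega]$ and $\mathbb E[y\mathbf 1_\Omega]$ are at most $\delta+0.01$. By (13), $\mathbb E[z\mathbf 1_\Omega]\le0.06$. Thus
$$\mathbb Ef\ge0.91-2\delta.\tag{14}$$

*Step 3: Explanation (B) makes these discoveries false.* Draw the types as before, and run the first phase under (B). The adversary then forms a set $Y'$, using independent coins:

- An arm in $U$ is included exactly when it has type $+$.
- An arm outside $U$ is included with probability $p_i^+/p_i^0$ if it has type $0$, and is otherwise excluded.

Given $\mathcal T$, the inclusions are independent and have probabilities $p_i^+$. Hence $(\mathcal T,Y')$ has the same law as $(\mathcal T,Y)$.

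In the second phase, display $B_1$ on $Y'$ and $B_0$ elsewhere. Before truncation at the budget, $(\mathcal S,Y',U)$ has exactly the reference law of $(\mathcal S,Y,U)$. Every arm in $Y'\setminus U$ has type $0$ and is therefore null. Applying FDR control for each type vector and averaging gives $\mathbb Ef\le\delta+0.01$.

With (14), this forces $\delta\ge0.3$, contrary to $\delta\le1/4$. ∎

### C.2 Bernoulli explanations

The upper bound in (6) follows from Theorem 7. For the lower bound, identify a Bernoulli law with its mean. At rate $c$, a clean mean $x$ can display any mean in
$$[(1-c)x,\ x+c(1-x)].$$
Let
$$m=(1-J)b=a+J(1-a)=\frac b{1+\gamma}.$$
The condition $\mu_0\gamma<\Delta$ is equivalent both to $m>\mu_0$ and to $(1-a)/b<(1-\mu_0)/\mu_0$. Since $\mu_0\ge1/2$,
$$1-\frac am=\frac{\gamma(1-a)}b<\frac{\Delta(1-\mu_0)}{\mu_0^2}\le F.$$
Thus $\bar m:=a/(1-F)>m$. Also $\mu_0+F(1-\mu_0)=b$. Consequently,
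$$\text{at rate }F,\text{ every clean mean in }[\mu_0,\bar m]\text{ can display either }a\text{ or }b.\tag{15}$$

Let $\Psi$ be the minimum in (6), and take $T=\lceil\kappa K\Psi\rceil$. We first choose $\kappa>0$ small, and then $c_0$ small. In particular, we may assume $\Psi\ge1$ and $\kappa K\ge1$. Put $\bar\varepsilon=\varepsilon-6/\sqrt T$.

Take $B_1=b$, $B_0=a$ and $T_1=\lfloor sT\rfloor$, with $s$ specified below. In explanation (A), type $+$ has clean mean $b$, the other types have clean mean $a$, and the second rate is zero. We will find affordable explanations whose first-phase means $m_+,m_-,m_0$ lie in $[a,b]$ and satisfy
$$|m_+-m_-|\le C'(\varepsilon^*-\bar\varepsilon)_+,\qquad |m_+-m_0|\le C'(\theta-\bar\varepsilon),\tag{16}$$
where $C'$ depends only on $a,\mu_0,b$. If the two rates average to $\bar\varepsilon$ under the weights $s$ and $1-s$, their sum is at most $\bar\varepsilon T+1$, so the explanation is affordable.

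**Case 1: $\bar\varepsilon\ge\varepsilon^*$.** Set
$$s=\frac{\bar\varepsilon}J,\qquad c'=\frac{\bar\varepsilon-(1-s)F}s,\qquad m_+=m_-=m,\qquad m_0=\mu_0+c'(1-\mu_0).$$
Here $\varepsilon^*/J\le s<1$, because $\bar\varepsilon<\theta\le J$. Also $c'=F(\bar\varepsilon/\varepsilon^*-1)/s\ge0$. Substitution gives
$$s(m-m_0)=\Delta-\bar\varepsilon(1+\Delta)=(1+\Delta)(\theta-\bar\varepsilon).$$
Hence $\mu_0\le m_0<m$, $c'<1$, and (16) holds.

In (A), use first rate $J$. In (B), give types $\pm$ clean mean $m$ and type $0$ clean mean $\mu_0$, and use rates $c'$ and $F$. The second phase is feasible by (15). Both average rates equal $\bar\varepsilon$.

**Case 2: $\varepsilon^*-d\le\bar\varepsilon<\varepsilon^*$, for a small constant $d\in(0,\varepsilon^*)$.** Set
$$s=1-\frac{\bar\varepsilon}F,\qquad c=\frac{\bar\varepsilon}s,\qquad m_+=(1-c)b,\qquad m_-=a+c(1-a),\qquad m_0=\mu_0.$$
Then $s\ge\varepsilon^*/J$, and
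$$J-c=\frac Js\Big(1-\frac{\bar\varepsilon}{\varepsilon^*}\Big),\qquad m_+-m_-=(1+\gamma)(J-c).$$
This proves the first inequality in (16). The second holds because $\theta-\bar\varepsilon\ge\theta-\varepsilon^*>0$.

As $\bar\varepsilon\uparrow\varepsilon^*$, both $m_+$ and $m_-$ tend to $m\in(\mu_0,\bar m)$. Choose $d$ so that both stay in this interval. In (A), use first rate $c$. In (B), use clean means $m_+,m_-,\mu_0$ and rates $0$ and $F$. Again (15) applies, and both average rates equal $\bar\varepsilon$.

**Case 3: $\bar\varepsilon<\varepsilon^*-d$.** Take $s=1$, $m_+=b$ and $m_-=m_0=a$. Both explanations use these clean means and no corruption. Inequality (16) holds once $C'\ge1/d$.

It remains to check (12). Since $n\le800\kappa\Psi$ and $n/T\le400/K$,
$$n(\varepsilon^*-\bar\varepsilon)_+^2\le1600\kappa+\frac{28800}K,\qquad n(\theta-\bar\varepsilon)^2\le1600\kappa\log\frac Kk+\frac{28800}K.$$
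For Bernoulli means $x,y\in[a,b]$, we have $\mathrm{KL}\le\chi^2\le(x-y)^2/(a(1-b))$. By (16), small enough $\kappa$ and $c_0$ give
$$n\,\mathrm{KL}(M_+\|M_-)\le2\cdot10^{-4},\qquad n\chi^2(M_+\|M_0)\le\tfrac12\log(K/k).$$
The second expression in (12) is then at most $20000\sqrt{k/K}\le1$. Lemma 14 gives $T^*>T\ge\kappa K\Psi$.

Finally, $T^*$ is nondecreasing in $\varepsilon$, and (6) diverges as $\varepsilon\uparrow\theta$. Hence $T^*=\infty$ for $\varepsilon\ge\theta$. ∎

## Appendix D: Proof of Theorem 12

We use the following case of Sion's (1958) theorem. Let $X$ be a compact convex set and $Z$ a convex set in topological vector spaces. If $g$ is continuous and affine in each argument, then $\min_X\sup_Zg=\sup_Z\min_Xg$. Below, $Z$ is the set of continuous functions $\varphi:\mathbb R\to[0,1]$. For a finite signed Borel measure $\nu$, we have $\sup_{\varphi\in Z}\nu\varphi=\nu^+(\mathbb R)$.

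**The jamming law.** Sion's theorem gives
$$\min_{P_0\in\mathcal P_0,\,P_1\in\mathcal P_1}\mathrm{TV}(P_0,P_1)=\sup_{\varphi\in Z}\ \min_{P_0,P_1}(P_1\varphi-P_0\varphi)\le\gamma.$$
The reverse inequality follows from the definition of $\gamma$. Let $P_0^\circ,P_1^\circ$ attain the minimum. Disjointness gives $\gamma>0$. The probability law
$$M^\circ=\frac{P_0^\circ\vee P_1^\circ}{1+\gamma}$$
satisfies $P_0^\circ\to_\theta M^\circ$ and $P_1^\circ\to_\theta M^\circ$.

**The forging law.** An attainable pair has $\beta\le1$, so $\alpha^*\le1/(1+\gamma)$. Fix $\alpha\in(\alpha^*,1)$. Put $\beta=(1+\gamma)\alpha$ and $F=\gamma\alpha/(1-\alpha)$. The pairs
$$(\nu_0,\nu_1)=(\lambda P_0,(1-\lambda)P_1),\qquad \lambda\in[0,1],\ P_0\in\mathcal P_0,\ P_1\in\mathcal P_1,$$
form a compact convex set. Since $(\alpha,\beta)$ is not attainable, the minimum of $\nu_0(\alpha-\varphi)+\nu_1(\varphi-\beta)$ over this set is negative for each $\varphi\in Z$. By Sion's theorem, one pair makes this expression nonpositive for all $\varphi\in Z$. For that pair,
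$$W:=(\nu_0\vee\nu_1)(\mathbb R)=\lambda+(\nu_1-\nu_0)^+(\mathbb R)\le\lambda(1-\alpha)+(1-\lambda)\beta.$$

Define $B=(\nu_0\vee\nu_1)/W$, $c=1-(1-\lambda)/W$ and $c'=1-\lambda/W$. Then $c,c'\in[0,1]$, $P_1\to_cB$ and $P_0\to_{c'}B$. The last display becomes $c\beta+c'(1-\alpha)\le\beta-\alpha$, that is,
$$\frac c\theta+\frac{c'}F\le1.\tag{17}$$

We record two consequences. First, $c+c'\ge\mathrm{TV}(P_0,P_1)\ge\gamma$. With (17) and $\theta<\gamma$, this forces $F\ge\gamma$, so $\alpha\ge1/2$. Letting $\alpha\downarrow\alpha^*$ proves $\alpha^*\ge1/2$.

Second, $c'\ge c$. Otherwise (17) gives $c'<c\le\theta$. Choose a set $A$ with $P_1(A)-P_0(A)\ge\gamma$. Then $P_0(A^c)>0$, and
$$1\ge(1-c)P_1(A)+(1-c')P_0(A^c)>(1-\theta)(1+\gamma)=1,$$
which is impossible.

By continuity, there is therefore $s\in[0,1]$ with
$$s\theta+(1-s)c=(1-s)c'=:\bar\varepsilon.$$
By (17), $\bar\varepsilon/\theta+\bar\varepsilon/F\le s+(1-s)=1$. Thus
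$$\bar\varepsilon\le\frac{\gamma\alpha}{1+\gamma\alpha}.\tag{18}$$

**Lower bounds.** Lemma 14 holds in the conditional model with the same proof. Let $\varepsilon^*<\varepsilon<\theta$. By (18), we can choose $\alpha>\alpha^*$ and $\zeta\in(0,\theta)$ so that $\bar\varepsilon+\zeta<\varepsilon$. Take
$$T_1=\lfloor sT\rfloor,\quad M_+=M_-=M^\circ,\quad M_0=(1-\zeta)P_0+\zeta M^\circ,\quad B_1=B,\quad B_0=P_0.$$

In explanation (A), type $+$ has clean law $P_1^\circ$ in the first phase and $P_1$ in the second. Type $-$ has $P_0^\circ$ and then $P_0$. Type $0$ always has $P_0$. The rates are $\theta$ and $c$.

In explanation (B), type $0$ is null with clean law $P_0$, and the rates are $\zeta$ and $c'$. The other arms are non-null, and their clean laws are the laws they must display.

Both average rates are at most $\bar\varepsilon+\zeta$, so both explanations are affordable for large $T$. Moreover, $\mathrm{KL}(M_+\|M_-)=0$ and $1+\chi^2(M_+\|M_0)\le1/\zeta$. Hence (12) holds for $T=\lceil\kappa K\log(K/k)\rceil$, with $\kappa$ small and $K/k$ large. This proves the intermediate lower bound.

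For any $\varepsilon$, take $T_1=T=\lceil K/400\rceil-1$, $M_+=P_1^\circ$ and $M_-=M_0=P_0^\circ$, with no corruption. Then $n=0$, and Lemma 14 gives $T^*\ge K/400$.

For $\varepsilon>\theta$, compare the instance in which all arms have law $P_0^\circ$ with the one in which $k$ fixed arms have law $P_1^\circ$ instead. At rate $\theta$, both can display $M^\circ$ on these arms and $P_0^\circ$ elsewhere. This is affordable for all large $T$. In the common experiment, the probability of any rejection would have to be at most $\delta+0.01$ and at least $0.99-\delta$. Thus $T^*=\infty$.

**Upper bounds.** Appendices A and B use only conditional bounds on the mean scores, so they remain valid here.

Let $\varepsilon<\varepsilon^*$. Choose an attainable pair $(\alpha,(1+\gamma)\alpha)$ and a number $\gamma'\in(0,\gamma)$ such that $\gamma'\alpha/(1+\gamma'\alpha)>\varepsilon$. Let $v$ attain this pair, and let $u$ attain some pair $(a,a+\gamma')$. Assumption 6 holds with gap $\gamma'$ for $u$ and $\Delta=\gamma'\alpha$ for $v$. The threshold in Theorem 7 is
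$$\Big(\frac{1+\gamma'}{\gamma'}+\frac{1-\alpha}{\gamma'\alpha}\Big)^{-1}=\frac{\gamma'\alpha}{1+\gamma'\alpha}>\varepsilon.$$
Hence $T^*=O(K)$.

For any $\varepsilon<\theta$, choose $\gamma'<\gamma$ with $\gamma'/(1+\gamma')>\varepsilon$. Let $u=v$ attain some pair $(a,a+\gamma')$, and set $\alpha=a$ and $\Delta=\gamma'$. The second bound of Theorem 7 gives $T^*=O(K\log(K/k))$. ∎
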